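# HOW MANY HORIZONS ARE NEEDED TO VERIFY WEAK OVERTAKING OPTIMALITY IN DISCRETE TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aseev, Krastanov and Veliov proved, under a summability assumption, that a weakly overtaking optimal process satisfies a local maximum condition with an explicit adjoint sequence. We determine how far this result can be completed to a characterization when the control sets need not be compact. To this end we count the successively chosen finite horizons needed to refute a competing process. For convex problems with $n$ state variables the sharp bound is $n+1$. The summability assumption lowers it to two. If the Hamiltonian is also concave in the control, this gives a necessary and sufficient transversality condition, which cannot be replaced by any countable system of limit relations between finite-horizon quantities. Without convexity no such completion exists. We construct a stationary discounted linear-quadratic problem with sign constraints on the controls, in which the summability assumption always holds, but the set of optimal controls is not Borel, nor even analytic.

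*2020 Mathematics Subject Classification.* 49K21, 93C55, 03E15.

*Key words and phrases.* Discrete-time control systems, weak overtaking optimality, transversality conditions, noncompact control sets, analytic sets.

## 1. Introduction

In many dynamic models of economics the total utility diverges, and processes are compared by their partial sums. The maximum principle then supplies candidates for optimality, and a condition at infinity is expected to separate the optimal candidates from the others. This paper asks when such a condition exists and how complicated it has to be.

We consider the problem
$$\sum_{k=0}^\infty g(k,x_k,u_k)\to\max,\qquad x_{k+1}=f(k,x_k,u_k),\quad u_k\in U_k,\tag{1.1}$$
with a given $x_0\in\mathbb R^n$, in the sense of weak overtaking optimality. S. M. Aseev, M. I. Krastanov and V. M. Veliov [2] obtained a local maximum condition for (1.1) with an explicit adjoint sequence $\{\psi_k\}$. Their hypothesis, Assumption A below, requires the effect of a small change of state on future rewards to be summable. For Halkin's example they showed that their condition is also sufficient. For a resource model with an open control set they verified sufficiency by a separate argument.

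Known characterizations are mainly of two kinds. Those of the first kind involve every competing infinite trajectory. They include the conditions of P. Michel [11] for concave problems and, in continuous time, of A. O. Belyakov [3] for problems linear in the state. Those of the second kind are explicit, but need summable utility or special structure. Examples are the relation $\psi_kx_k^*\to0$ (M. L. Weitzman [12]; see [6] for a recent continuous-time version) and the series criterion of D. Cass [7] (see also [8]). D. V. Khlopin [10] obtained necessary conditions without asymptotic assumptions, and showed that in general they cannot single out one adjoint function. The obstructions found below persist when the adjoint sequence is explicitly known.

In the present paper we measure the difficulty of verifying optimality as follows. Suppose that a competitor claims to stay ahead of the reference process by $\varepsilon$ from an instant $N$ on. We announce a horizon, inspect the competitor up to that horizon, announce another one, and so on. The *order* of the reference process is the number of announcements needed to refute every such claim. With compact control sets and no state constraints, one announcement suffices. Without compactness we prove the following.

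| Hypotheses | Largest order of an optimal process |
|---|---|
| Convexity and Assumption A | $2$ |
| Convexity alone | $n+1$ |
| Assumption A alone | no countable ordinal is a bound |

In the first case, if the Hamiltonian is concave in the control on a convex control set, we complete the theorem of [2] by a necessary and sufficient transversality condition. Countably many limit relations between finite-horizon quantities cannot do this, even for linear problems. In the last case no Borel relation between such quantities and additional multipliers characterizes optimality, even for one fixed linear-quadratic problem.

The upper bounds rest on a version of König's lemma in which convexity and finite dimension replace compactness (Lemma 2.3). Several auxiliary ideas are borrowed. The order is a form of the rank of a tree [9], and is related to transfinite value iteration (see [13]). The count of dimensions in Theorem 2.4 resembles facial reduction [5]. The proof of Theorem 2.5 uses the differentiability argument of [4] and the inductive construction of prices in [12]. In Example 3.3, unbounded choices force an event to recur, a device known from the theory of nondeterministic programs [1].

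Section 2 contains the definitions and the main results. Section 3 presents three examples, which prove the lower bounds.

## 2. The control problem and the order of an optimal process

Let $G\subset\mathbb R^n$, $n\ge1$, be open, let $x_0\in G$, and let $U_k\subset\mathbb R^m$, $k\in\mathbb N=\{0,1,\dots\}$, be nonempty. The functions $f(k,\cdot,\cdot)$ and $g(k,\cdot,\cdot)$ are continuously differentiable on $G\times\tilde U_k$, where $\tilde U_k\supset U_k$ is open. A *process* is a finite or infinite solution of the system in (1.1) with all states in $G$. It is *admissible* if it is infinite and starts from $x_0$ at the instant $0$. The *length* of a finite process is the number of its controls.

Fix an admissible process $(\mathbf u^*,\mathbf x^*)$. For another process put
$$g_s=g(s,x_s,u_s),\qquad g_s^*=g(s,x_s^*,u_s^*),\qquad \Delta^\omega=\sum_{s=0}^\omega(g_s-g_s^*).$$

**Definition 2.1.** The process $(\mathbf u^*,\mathbf x^*)$ is *weakly overtaking optimal* (below simply *optimal*) if $\liminf_{\omega\to\infty}\Delta^\omega\le0$ for every admissible process.

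This is equivalent to [2, Definition 2.1].

A *tree* is a set of finite sequences that contains the initial segments of its members. The *derived tree* $\mathcal T'$ consists of the members of $\mathcal T$ that have arbitrarily long continuations in $\mathcal T$. Put $\mathcal T^{(0)}=\mathcal T$ and $\mathcal T^{(\alpha+1)}=(\mathcal T^{(\alpha)})'$, and take intersections at limit ordinals. Induction on $\alpha$ gives the following property.

**(M)** A map $\mathcal T_1\to\mathcal T_2$ that takes proper continuations to proper continuations maps $\mathcal T_1^{(\alpha)}$ into $\mathcal T_2^{(\alpha)}$.

For $\varepsilon>0$ and $N\in\mathbb N$, let $\mathcal L(\varepsilon,N)$ be the tree of finite processes starting from $x_0$ at the instant $0$ such that $\Delta^\omega\ge\varepsilon$ for all $\omega\ge N$ for which $\Delta^\omega$ is defined. Optimality means that none of these trees has an infinite branch.

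**Definition 2.2.** The *order* of $(\mathbf u^*,\mathbf x^*)$ is the least ordinal $\alpha$ such that $\mathcal L(\varepsilon,N)^{(\alpha)}=\emptyset$ for all $\varepsilon$ and $N$.

The order exists exactly for optimal processes. Indeed, an infinite branch survives all derivations, and a nonempty tree equal to its derived tree has an infinite branch.

Order one means that for each $\varepsilon,N$ a single horizon refutes all competitors. If $G=\mathbb R^n$ and all $U_k$ are compact, a diagonal argument shows that every optimal process has order one. Order at most two means that a refuting horizon can be named after inspecting the competitor up to a first, fixed horizon.

Let $x_s^{k,\xi}$, $s\ge k$, be the trajectory generated by $\mathbf u^*$ from $x_k=\xi$. We use the hypothesis of [2] and a convexity hypothesis of the type used in [11].

**Assumption A.** For every $k$ there are a ball centered at $x_k^*$ and a summable sequence $\{\beta_s^k\}_{s\ge k}$ such that, for all $\xi$ in the ball, the trajectory $x^{k,\xi}$ stays in $G$ and $\|\frac{\partial}{\partial\xi}g(s,x_s^{k,\xi},u_s^*)\|\le\beta_s^k$.

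**Assumption B.** For every $k$ the following set is convex:
$$\Gamma_k=\{(x,x',y)\in G\times G\times\mathbb R:\ x'=f(k,x,u),\ y\le g(k,x,u)\text{ for some }u\in U_k\}.$$

Assumption B holds if $G$ and $U_k$ are convex, $f$ is affine and $g$ is concave. It also holds in the resource model [2, Example 3.2]. It allows us to *mix* two processes: a convex combination of their trajectories is the trajectory of a process whose rewards are at least the same combination of their rewards.

Under Assumption A the series
$$F_k(\xi)=\sum_{s=k}^\infty\big(g(s,x_s^{k,\xi},u_s^*)-g_s^*\big)$$
converges near $x_k^*$ and can be differentiated termwise. Its partial sums are uniformly $O(\|\xi-x_k^*\|)$. The adjoint sequence of [2] consists of the row vectors $\psi_k=F_k'(x_k^*)$. With $H(k,x,u,\psi,\lambda)=\lambda g(k,x,u)+\psi f(k,x,u)$, the chain rule gives
$$\psi_k=H_x'(k,x_k^*,u_k^*,\psi_{k+1},1).\tag{2.1}$$
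Theorem 2.2 of [2] states that an optimal process satisfying Assumption A obeys
$$H_u'(k,x_k^*,u_k^*,\psi_{k+1},1)\,v\le0\quad\text{for all }v\in T_{U_k}(u_k^*),\ k\in\mathbb N,\tag{2.2}$$
where $T_{U_k}$ is the Bouligand tangent cone.

We begin with the lemma that replaces compactness. Let $E_k$, $k\in\mathbb N$, be real affine spaces of dimension at most $d$, and let $C_k\subset E_k\times E_{k+1}$ be convex. The sets $C_k$ need not be closed or bounded. If $(p,p')\in C_k$, we call $p'$ a *successor* of $p$. A *path* on $[k,j]$ is a sequence $p_k,\dots,p_j$ in which each point is followed by a successor. Let $K_k^j$ be the convex set of initial points of such paths, and let $K_k=\bigcap_{j\ge k}K_k^j$. Interiors are taken in $E_k$.

**Lemma 2.3.** *Suppose that for every $l$ some path on $[0,l]$ ends in $\operatorname{int}K_l$. Then, for all but at most $d$ instants $k$, every point of $\operatorname{int}K_k$ has a successor in $\operatorname{int}K_{k+1}$. In particular, for all sufficiently large $k$, every point of $\operatorname{int}K_k$ starts an infinite path.*

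*Proof.* Fix $l$ and identify $E_l$ with a Euclidean space. It suffices to show that at most $d$ instants $k<l$ are exceptional.

For $k\le l\le j$ and $p\in K_k$, let $R^j(k,p)$ be the set of positions at the instant $l$ of the paths on $[k,j]$ starting from $p$. These sets are nonempty, convex, and decreasing in $j$. Let $B(k,p)$ be the space of linear functionals that are bounded on $R^j(k,p)$ for some $j$.

Let $p\in\operatorname{int}K_k$ and $p'\in K_k$. Then $p=tp'+(1-t)p''$ for some $p''\in K_k$ and $t\in(0,1)$, and
$$R^j(k,p)\supset tR^j(k,p')+(1-t)R^j(k,p'').$$
Hence $B(k,p)\subset B(k,p')$. Thus $B_k:=B(k,p)$ is the same for all interior points $p$, and $B_k\subset B(k,p')$ for all $p'\in K_k$.

For $k<l$ the hypothesis gives $(o,o')\in C_k$ with $o'\in\operatorname{int}K_{k+1}$, and therefore $o\in K_k$. Consequently
$$B_k\subset B(k,o)\subset B(k+1,o')=B_{k+1}.$$
We have $B_k\ne B_{k+1}$ for at most $d$ instants. Suppose that $B_k=B_{k+1}$, and let $W\subset E_l$ be the annihilator of this space. We show that $k$ is not exceptional.

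First, for every $j\ge l$,
$$W\subset R-R,\qquad\text{where }R=R^j(k+1,o').\tag{2.3}$$
Indeed, a functional strictly separating a point of $W$ from the closure of $R-R$ would be bounded on $R$. It would then vanish on $W$, which is impossible since $0\in R-R$. So $2w$ lies in this closure for each $w\in W$. As $0$ is a relative interior point of the symmetric convex set $R-R$, we get $w\in R-R$.

Let $p\in\operatorname{int}K_k$, and choose a path $c$ on $[k,l]$ with $c_l\in\operatorname{int}K_l$. For a small $\delta>0$ and $\tau=1-2\delta>0$ we can write
$$p=\tau q+\delta o+\delta c_k,\qquad q\in K_k.$$
Choose $\eta>0$ such that $c_l-\tau\rho/\delta\in K_l$ whenever $\|\rho\|<\eta$. For every $j\ge l$ choose a path $q^j$ on $[k,j]$ starting from $q$. Since $B_k\subset B(k,q)$, the projections of the points $q_l^j$ onto $W^\perp$ form a bounded sequence. Hence there is an index $i$ such that, for infinitely many $j$,
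$$q_l^j-q_l^i=w^j+\rho^j,\qquad w^j\in W,\quad\|\rho^j\|<\eta.$$

For such a $j$, (2.3) gives paths $r,r'$ on $[k+1,j]$, both starting from $o'$, with $\delta(r_l-r_l')=\tau w^j$. Put $r_k=o$. The path $\tau q^i+\delta r+\delta c$ on $[k,l]$ starts from $p$ and ends at
$$\tau q_l^j+\delta r_l'+\delta\,(c_l-\tau\rho^j/\delta)\in K_l^j.$$
Its position at the instant $k+1$ is $\tau q_{k+1}^i+\delta o'+\delta c_{k+1}$, which does not depend on $j$. This successor of $p$ therefore belongs to $K_{k+1}$.

Finally, write $p=(1-t)\tilde p+to$ with $\tilde p\in\operatorname{int}K_k$ and $t\in(0,1)$. We have just shown that $\tilde p$ has a successor $\tilde p'\in K_{k+1}$. Then $(1-t)\tilde p'+to'$ is a successor of $p$ in $\operatorname{int}K_{k+1}$. □

**Theorem 2.4.** *Under Assumption B, every optimal process has order at most $n+1$. If the process also satisfies Assumption A, its order is at most two.*

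*Proof.* For $a\in[-\infty,\infty)$ define the convex set
$$C_k[a]=\{((x,z),(x',z')):\ (x,x',z'-z+g_k^*)\in\Gamma_k,\ z'\ge a\}.$$

To prove the first claim, suppose that $\mathcal L^{(n+1)}\neq\emptyset$ for some $\mathcal L=\mathcal L(\varepsilon,N)$. Then $\mathcal L^{(n)}$ has members of every length. Take $C_k=C_k[-\infty]$ for $k<N$ and $C_k=C_k[\varepsilon/4]$ for $k\ge N$. Let $\mathcal P$ be the tree of paths starting from $(x_0,0)$. By optimality, $\mathcal P$ has no infinite branch.

For $t\in[1/2,1]$ and $b\in[0,\varepsilon/4]$, associate with a member of $\mathcal L$ the path that starts from $(x_0,0)$ and has the positions
$$\big(x_k^*+t(x_k-x_k^*),\ t\Delta^{k-1}-b\big),\qquad k\ge1.$$
This path belongs to $\mathcal P$. By (M), the map takes $\mathcal L^{(n)}$ into $\mathcal P^{(n)}$.

For $r\le n$, the tree $\mathcal P^{(r)}$ consists of all paths from $(x_0,0)$ for certain convex relations. Indeed, one derivation replaces $C_k$ by $C_k\cap(K_k\times K_{k+1})$. Thus the set $D_l^r$ of endpoints of its paths on $[0,l]$ is convex.

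A member of $\mathcal L$ of length $l>N$ has $x_l\ne x_l^*$, since otherwise its continuation by $\mathbf u^*$ would keep the lead forever. Varying $t$ and $b$, we see that $\dim D_l^n\ge2$ for $l>N$. On the other hand, $D_l^0\supset\dots\supset D_l^n$ and $\dim D_l^0\le n+1$. Hence there are $r<n$ and instants $0=l_0<l_1<\cdots$ such that
$$\dim D_{l_i}^r=\dim D_{l_i}^{r+1}\quad\text{for all }i.$$

Apply Lemma 2.3 to the spaces $E_i=\operatorname{aff}D_{l_i}^r$, with the $i$-th relation formed by the pairs of positions at $l_i$ and $l_{i+1}$ of members of $\mathcal P^{(r)}$. The set $K_i$ of the lemma is then $D_{l_i}^{r+1}$. It has nonempty interior in $E_i$, and all its points are reachable from $(x_0,0)$. The lemma gives an infinite path starting from one of these points. Concatenating the corresponding pieces produces an infinite branch of $\mathcal P$, a contradiction.

Now let Assumption A hold. Take $E_k=\mathbb R^{n+1}$ and $C_k=C_k[0]$ for all $k$. Then $(\xi,z)\in K_k^{j+1}$ means that some process starting from $x_k=\xi$ satisfies
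$$z+\sum_{s=k}^\omega(g_s-g_s^*)\ge0,\qquad\omega=k,\dots,j.\tag{2.4}$$
The points $o_k=(x_k^*,1)$ form a path, and the estimate for the partial sums of $F_k$ shows that $o_k\in\operatorname{int}K_k$. By Lemma 2.3 there is $k_0\ge1$ such that
$$\text{every point of }\operatorname{int}K_k,\ k\ge k_0,\text{ starts an infinite path.}\tag{2.5}$$

Suppose that $\mathcal L(\varepsilon,N)'$ has a member of length $k=\max\{k_0,N\}$. Then $p=(x_k,\Delta^{k-1}-\varepsilon)\in K_k$, so $(1-t)p+to_k$ starts an infinite path for every $t\in(0,1)$. Mix the given member with the reference process, with weights $1-t$ and $t$, and then follow this path. The resulting admissible process has a lead of at least $(1-t)\varepsilon-t$ at every instant $\omega\ge k$. For small $t$ this contradicts optimality. Hence $\mathcal L(\varepsilon,N)^{(2)}=\emptyset$. □

Property (2.5) leads to a transversality condition. Define the *loss*
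$$\Lambda_s(\lambda,p,q)=\sup\big\{H(s,x,u,q,\lambda)-H(s,x_s^*,u_s^*,q,\lambda)-p(x-x_s^*)\big\}\in[0,\infty],$$
where the supremum is over all $(x,u)\in G\times U_s$ with $f(s,x,u)\in G$. Put
$$\tau_k=\inf\Big\{\|p_k-\psi_k\|+\sum_{s=k}^j\Lambda_s(\lambda_s,p_s,p_{s+1})\Big\}.$$
The infimum is over all $j\ge k$, all numbers $1=\lambda_k\ge\dots\ge\lambda_j\ge\lambda_{j+1}=0$, and all row vectors $p_k,\dots,p_{j+1}$ with $p_{j+1}=0$. Thus $\tau_k$ is the cost of bringing the multipliers $(1,\psi_k)$ to $(0,0)$ in finite time.

**Theorem 2.5.** *Let Assumptions A and B hold. Suppose that every $U_k$ is convex and that $H(k,x_k^*,\cdot,\psi_{k+1},1)$ is concave on $U_k$. Then $(\mathbf u^*,\mathbf x^*)$ is optimal if and only if (2.2) holds and*
$$\tau_k=0\quad\text{for all sufficiently large }k.\tag{2.6}$$

*Proof. Sufficiency.* By (2.2) and concavity, $u_s^*$ maximizes $H(s,x_s^*,\cdot,\psi_{s+1},1)$ on $U_s$. Denote the maximum by $H^*$. Take $(x,u)$ as in the definition of $\Lambda_s$. For small $t>0$ mix it with $(x_s^*-t(x-x_s^*),u_s^*)$, with weights $t/(1+t)$ and $1/(1+t)$. The mixture starts from $x_s^*$, so (2.1) gives
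$$t\big(H(s,x,u,\psi_{s+1},1)-H^*\big)-t\psi_s(x-x_s^*)+o(t)\le0.$$
Hence $\Lambda_s(1,\psi_s,\psi_{s+1})=0$.

Let an admissible process satisfy $\Delta^\omega\ge\varepsilon>0$ for $\omega\ge N$. Choose $k>N$ with $\tau_k=0$. For any multipliers in the definition of $\tau_k$, summation gives
$$\Delta^{k-1}\le-\psi_k(x_k-x_k^*),\qquad
\sum_{s=k}^j\lambda_s(g_s-g_s^*)\le p_k(x_k-x_k^*)+\sum_{s=k}^j\Lambda_s(\lambda_s,p_s,p_{s+1}).$$
The left-hand sides add up to $\sum_{\omega=k}^j(\lambda_\omega-\lambda_{\omega+1})\Delta^\omega\ge\varepsilon$. Thus $\varepsilon\le\max\{1,\|x_k-x_k^*\|\}\,\tau_k=0$, a contradiction.

*Necessity.* Condition (2.2) is the result of [2]. Fix $k\ge k_0$, with the notation of (2.4) and (2.5). We first show that if $(\xi,z)$ starts an infinite path at the instant $k$, then
$$z+\psi_k(\xi-x_k^*)\ge0.\tag{2.7}$$
Mix the corresponding process with the one generated by $\mathbf u^*$ from $x_k^*-t(\xi-x_k^*)$, using the same weights as above. The mixture starts from $x_k^*$, so it can be appended to the first $k$ steps of the reference process. Optimality gives $-tz+F_k(x_k^*-t(\xi-x_k^*))\le0$. Dividing by $t$ and letting $t\to0$ proves (2.7).

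Fix $\eta>0$ and consider the compact set
$$Q=\{(\xi,-\psi_k(\xi-x_k^*)-\eta):\ \|\xi-x_k^*\|\le1\}.$$
If $Q$ met every $K_k^j$, some $\bar q\in Q$ would lie in all their closures. For $t\in(0,1)$ the open set $(1-t)\bar q+t\operatorname{int}K_k$ would then lie in every $K_k^j$. By (2.5), the point $(1-t)\bar q+to_k$ would satisfy (2.7), which is false for small $t$. So $Q\cap K_k^{j+1}=\emptyset$ for some $j\ge k$.

Consider the processes starting from $x_k=\xi$ with $\|\xi-x_k^*\|\le1$. The vectors that are bounded above, componentwise, by
$$\Big(\sum_{s=k}^\omega(g_s-g_s^*)-\psi_k(\xi-x_k^*)-\eta\Big)_{\omega=k}^j$$
for one of these processes form a nonempty convex set. By (2.4), it misses the nonnegative orthant. Separation gives a probability vector $(\mu_\omega)$ whose scalar product with each vector of this set is nonpositive. Put $\lambda_s=\sum_{\omega=s}^j\mu_\omega$ and
$$V_s(\xi)=\sup\sum_{i=s}^j\lambda_i(g_i-g_i^*),\qquad V_{j+1}\equiv0.$$
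Here the supremum is over processes starting from $x_s=\xi$, and $\sup\emptyset=-\infty$. Each $V_s$ is concave on $\mathbb R^n$ and exceeds $-\infty$ near $x_s^*$. Moreover,
$$V_k(\xi)\le\eta+\psi_k(\xi-x_k^*)\quad\text{for }\|\xi-x_k^*\|\le1.\tag{2.8}$$

If a convex function $\varphi\ge V_s$ has $\varphi(x_s^*)<\infty$, then an affine function lies between $V_s$ and $\varphi$. Indeed, a hyperplane separating the epigraph of $\varphi$ from the strict hypograph of $V_s$ cannot be vertical.

Apply this first to the right-hand side of (2.8), extended by $+\infty$ outside the ball. We obtain an affine majorant $c_k+p_k(\xi-x_k^*)$ of $V_k$ with $c_k+\|p_k-\psi_k\|\le\eta$. Given an affine majorant $c_s+p_s(\xi-x_s^*)$ of $V_s$, $s\le j$, define
$$\varphi(x')=\inf\{c_s+p_s(x-x_s^*)-\lambda_s(y-g_s^*):\ (x,x',y)\in\Gamma_s\}.$$
This function is convex, majorizes $V_{s+1}$, and satisfies $\varphi(x_{s+1}^*)\le c_s$. Choose $c_{s+1}+p_{s+1}(x'-x_{s+1}^*)$ between $V_{s+1}$ and $\varphi$. Then $\Lambda_s(\lambda_s,p_s,p_{s+1})\le c_s-c_{s+1}$.

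The last affine function is nonnegative on $\mathbb R^n$, so $p_{j+1}=0$ and $c_{j+1}\ge0$. Summing gives $\tau_k\le\eta$, and $\eta>0$ was arbitrary. □

As an illustration, take $G=U_k=\mathbb R$, $f=u$, $x_0=0$, $\mathbf u^*=0$ and $g=\pi_{k+1}(u-u^2)-\pi_kx$ with $\pi_k>0$. Then $\psi_k=-\pi_k$ and (2.2) holds. Finite losses require $p_s=-\lambda_s\pi_s$, and then $\Lambda_s=\pi_{s+1}(\lambda_s-\lambda_{s+1})^2/(4\lambda_s)$, with $0/0=0$. This lies between $1/4$ and $1$ times $\pi_{s+1}(\sqrt{\lambda_s}-\sqrt{\lambda_{s+1}})^2$. By the Cauchy–Schwarz inequality and its equality case, $\tau_k$ lies between $1/4$ and $1$ times $(\sum_{s>k}1/\pi_s)^{-1}$. So (2.6) becomes the Cass criterion $\sum1/\pi_s=\infty$.

To state the lower bounds we specify what is meant by an optimality condition.

**Definition 2.6.** A *finite-horizon quantity* is an arbitrary extended-real-valued function of $G$ and of the objects $U_s$, $f(s,\cdot,\cdot)$, $g(s,\cdot,\cdot)$, $x_s^*$, $u_s^*$, $\psi_s$, $s\le j$, for some fixed $j$.

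A *condition of limit type* is a countable system of relations $\liminf_i\Phi_i\ge0$ or $\limsup_i\Phi_i\ge0$, each with its own sequence of finite-horizon quantities.

A *multiplier rule* is a condition of the form "there exists $\mu\in M$ such that $(\mu,\Phi_0,\Phi_1,\dots)\in E$". Here $M$ is a complete separable metric space, the $\Phi_i$ are finite-horizon quantities, and $E$ is a Borel set.

Condition (2.2), the relations $\psi_k\to0$ and $\psi_kx_k^*\to0$, the transversality condition of [2, Corollary 2.3] and the Cass criterion are of limit type. So is each single equality $\tau_k=0$. Multiplier rules include all these conditions and (2.6). They also include any assertion that there exist adjoint sequences satisfying Borel relations with finite-horizon quantities. The optimal values of all truncated problems may be used among these quantities.

**Theorem 2.7.**

(a) *For every $n\ge1$ there is a problem with $G=\mathbb R^n$, linear $f$ and $g$, and closed convex control sets, which has an optimal process of order $n+1$.*

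(b) *Consider the problems with $G=\mathbb R^2$, $U_k=[0,\infty)$ and linear $f$ and $g$ that satisfy Assumption A. In this class order two occurs, and no condition of limit type is equivalent to optimality.*

(c) *For every $\theta\in(0,1)$ there is a problem with $G=\mathbb R^6$, $U_k=\mathbb R\times[0,\infty)^5$, time-independent linear $f$, and $g=\theta^kq(x,u)$, where $q$ is a quadratic polynomial concave in $x$ and in $u$ separately, such that:*

- *every admissible process satisfies Assumption A;*
- *no countable ordinal bounds the orders of the optimal processes;*
- *the set of optimal controls is not analytic in the product topology;*
- *no multiplier rule is equivalent to optimality.*

Parts (a), (b) and (c) are proved in Examples 3.1, 3.2 and 3.3, respectively.

## 3. Examples

We use two classical facts. The set of sequences in $\mathbb N^{\mathbb N}$ that do not tend to infinity is not an $F_{\sigma\delta}$ set [9, Section 23.A]. The set of trees on $\mathbb N$ without an infinite branch is not analytic, when trees are identified with their indicator functions in the product topology [9, Section 27.A]. Recall that Borel sets, their projections, and continuous preimages of analytic sets are analytic.

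**Example 3.1.**

Let $Y\subset\mathbb R^n$ be the set of nonzero vectors whose first nonzero coordinate is positive. The control is $u=(v,s)\in\mathbb R^n\times\mathbb R$, with the convex control sets
$$U_0=\{(0,0)\}\cup(Y\times[0,1]),\qquad U_k=(Y\cup\{0\})\times\{0\},\quad k\ge1.$$
Let $i(k)\in\{1,\dots,n\}$ be congruent to $k$ modulo $n$. With superscripts denoting coordinates, put
$$x_0=0,\qquad f=x+v,\qquad g=s-k\,(x+v)^{i(k)}+(k-1)\,x^{i(k-1)}.$$
For $\mathbf u^*=0$ we have $\Delta^\omega=s_0-\omega\,x_{\omega+1}^{i(\omega)}$.

This process is optimal. For any other control, let $i$ be the least index such that $v_k^i\ne0$ for some $k$. Then $v_k^i\ge0$ for all $k$, so $x_k^i$ is nondecreasing and eventually positive. Thus $\Delta^\omega\to-\infty$ along the instants with $i(\omega)=i$.

Let $\mathcal L=\mathcal L(1/2,0)$. For $0\le r\le n-1$, let $\mathcal A_r$ consist of the members of positive length with $s_0=1$ whose final state has its first $r$ coordinates equal to zero. We show by induction that $\mathcal A_r\subset\mathcal L^{(r)}$. The case $r=0$ is clear. From the final state of a member of $\mathcal A_{r+1}$, one can move to $\delta$ times the $(r+1)$-st unit vector, for any $\delta>0$, and stay there. The lead remains at least $1/2$ while $\omega\le1/(2\delta)$. So there are arbitrarily long continuations in $\mathcal A_r$, which completes the induction.

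In the same way, the process of length zero has arbitrarily long continuations in $\mathcal A_{n-1}$. Hence $\mathcal L^{(n)}\ne\emptyset$, and by Theorem 2.4 the order is $n+1$.

To make the control sets closed, add control variables $w,\sigma_1,\dots,\sigma_{n+1}$ that enter neither $f$ nor $g$, and impose
$$\sigma_1=0,\quad\sigma_{n+1}=s\in[0,1],\quad w\ge0,\quad v^i+\sigma_i\ge0,\quad\sigma_{i+1}^2\le w(v^i+\sigma_i)\quad(1\le i\le n).$$
These constraints define a closed convex set. If $v^1=\dots=v^{i-1}=0$, they force $\sigma_i=0$. Hence $v\in Y$ or $(v,s)=0$. Conversely, for $v\in Y$ and $s\in[0,1]$, they are met by taking the remaining free $\sigma_i$, and then $w$, sufficiently large. So the projection of this set is $U_0$. Adding $s=0$ gives $U_k$ for $k\ge1$. The preceding argument is unchanged.

**Example 3.2.**

Given $\alpha\in\mathbb N^{\mathbb N}$, put
$$m_t=1+\max\{i<t:\ \alpha(i)<\alpha(t)\},$$
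with $m_t=0$ if this set is empty. Consider the double integrator
$$f(x,u)=(x^1+u,\ x^2+x^1),\qquad x_0=0,\qquad u\in[0,\infty),$$
with the rewards
$$g(k,x,u)=l_kf(x,u)-l_{k-1}x,\qquad l_tx=4^{-t}\big(x^2+(m_t+1-t)x^1\big),\quad l_{-1}=0.$$
The derivatives in Assumption A are $O(s^24^{-s})$, so the assumption holds. Telescoping gives $\psi_k=-l_{k-1}$. For $\mathbf u^*=0$,
$$\Delta^t=4^{-t}\sum_{k=0}^t(m_t+1-k)\,u_k.\tag{3.1}$$
We claim that $\mathbf u^*=0$ is optimal if and only if $\alpha$ does not tend to infinity.

Suppose that $a=\liminf\alpha$ is finite. Along the infinitely many $t$ with $\alpha(t)=a$, the numbers $m_t$ are bounded by some $\bar m$. For these $t$,
$$\Delta^t\le4^{-t}(\bar m+1)(u_0+\dots+u_{\bar m})\to0.$$
Thus $\mathbf u^*$ is optimal.

Suppose that $\alpha\to\infty$. Then infinitely many $i$ satisfy $\alpha(t)>\alpha(i)$ for all $t>i$. List the corresponding numbers $i+1$ as $k_1<k_2<\cdots$, so that $m_t\ge k_\nu$ for $t\ge k_\nu$. Put $u_{k_\nu}=4^{k_{\nu+1}}$, and $u_k=0$ at all other instants. By (3.1), $\Delta^t\ge1$ for all $t\ge k_1$. The claim follows.

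Every finite-horizon quantity in this family depends on finitely many values of $\alpha$, so it is continuous in $\alpha$. A condition of limit type therefore defines an $F_{\sigma\delta}$ set of parameters $\alpha$. By the claim, it cannot be equivalent to optimality.

For $\alpha\equiv0$ the process is optimal. The control $u_0=4^j$, $u_1=u_2=\dots=0$ nevertheless has $\Delta^t\ge1$ for all $t\le j$. Hence the order exceeds one, and by Theorem 2.4 it equals two.

**Example 3.3.**

Let $\theta\in(0,1)$, $x_0=0\in\mathbb R^6$, $U_k=\mathbb R\times[0,\infty)^5$, and
$$f(x,u)=\theta^{-1}(u^1,u^2,u^3,u^4,x^3,x^5),$$
$$g(k,x,u)=\theta^k\big[u^1+u^2+u^3-x^1-x^2-x^3-P(x,u)\big],$$
where
$$\begin{aligned}P(x,u)={}&(u^1+2x^1-u^4)^2+(u^2-x^2)^2+(u^3-x^3-u^5+u^6)^2\\&+u^4(x^2+x^3+x^4)+u^5(x^3+x^5+x^6).\end{aligned}$$
The function $g$ is concave in $x$ and in $u$ separately. The state $x_s^{k,\xi}$ does not depend on $\xi$ for $s\ge k+3$. Hence every admissible process satisfies Assumption A.

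Write $\theta^ku_k=(a_k,b_k,h_k,w_k,r_k,d_k)$, and let variables with negative indices be zero. All these variables except $a_k$ are nonnegative. Put
$$e_k=a_k+2a_{k-1}-w_k,\qquad e_k'=b_k-b_{k-1},\qquad e_k''=h_k-h_{k-1}-r_k+d_k,$$
and $\sigma_k=h_{k-1}+h_{k-2}+h_{k-3}$. Substitution gives
$$\sum_{k=0}^\omega g_k=a_\omega+b_\omega+h_\omega-L_\omega,\qquad L_\omega=\sum_{k=0}^\omega\ell_k,\tag{3.2}$$
$$\ell_k=\theta^{-k}\big[e_k^2+(e_k')^2+(e_k'')^2+w_k(w_{k-1}+b_{k-1}+h_{k-1})+r_k\sigma_k\big]\ge0.\tag{3.3}$$
The variable $h$ acts as a reserve that covers temporary deficits. It can be raised to any level free of charge after it has been zero at three consecutive instants.

*Step 1: a process associated with a tree.* Enumerate the finite sequences of nonnegative integers as $s_1,s_2,\dots$, so that every sequence comes after its proper initial segments. In particular, $s_1$ is empty.

Set $\delta_1=1/8$ and $m_0=0$. For $\nu=1,2,\dots$ choose first an even integer $m_\nu\ge m_{\nu-1}+6$ and then a number $\delta_{\nu+1}\in(0,\delta_\nu/3]$ such that
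$$2^{m_\nu}\delta_\nu\ge\nu,\qquad(4/\theta)^{m_\nu+4}\,\delta_{\nu+1}^2\le2^{-\nu-4}.\tag{3.4}$$

Let $\mathcal S$ be a nonempty tree on $\mathbb N$. If $s_\nu\in\mathcal S$, let $I_\nu$ be the set of indices of all initial segments of $s_\nu$, including $\nu$. Otherwise let $I_\nu=\{\nu\}$. Put $c_0=0$ and $c_\nu=\sum_{i\in I_\nu}\delta_i$. Let $t_\nu=m_\nu$ if $c_\nu\ge c_{\nu-1}$, and $t_\nu=m_\nu+1$ otherwise. With $t_0=0$, define
$$a_k^*=(-2)^kc_\nu\quad(t_\nu\le k<t_{\nu+1}),\qquad w_k^*=a_k^*+2a_{k-1}^*,\qquad b_k^*=h_k^*=r_k^*=d_k^*=0.$$
The number $w_k^*$ vanishes except at the instants $t_\nu$, $\nu\ge1$. There it is nonnegative, by the choice of parity. So we have an admissible control $\mathbf u^{\mathcal S}$, and all its terms $\ell_k$ vanish. Each initial segment of $\mathbf u^{\mathcal S}$ depends on the membership in $\mathcal S$ of finitely many sequences only.

Taking $\mathbf u^*=\mathbf u^{\mathcal S}$, we prove that
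$$\mathbf u^{\mathcal S}\text{ is optimal}\iff\mathcal S\text{ has no infinite branch}.\tag{3.5}$$

*Step 2: members of the tree give competitors.* To each $s_\nu\in\mathcal S$ we assign a process $\pi(s_\nu)$ with controls at the instants $0,\dots,t_\nu+2$. Throughout we take
$$b_k=1/2,\qquad w_k=0,\qquad r_k=(h_k-h_{k-1})^+,\qquad d_k=(h_{k-1}-h_k)^+.$$
For $s_1$ we take $a_k=(-2)^kc_1$ and $h_k=0$. Let $s_\mu\in\mathcal S$ extend $s_\nu$ by one entry. Continue $\pi(s_\nu)$ by
$$a_k=(-2)^kc_\mu,\qquad t_\nu+3\le k\le t_\mu+2.$$
On $[t_\nu+3,t_\mu-1]$ let $h_k$ be constant and equal to the maximum of $|a_k-a_k^*|$ over this interval. On $[t_\mu,t_\mu+2]$, where $a_k=a_k^*$, let $h_k=0$. This defines $\pi(s_\mu)$.

We have $\ell_0=1/64+1/4$, and $r_k\sigma_k=0$ for all $k$. The only other nonzero terms $\ell_k$ occur at the switching instants $k=t_\nu+3$. There $|e_k|=2^k\delta_\mu\le2^k\delta_{\nu+1}$, so $\ell_k\le2^{-\nu-4}$ by (3.4). Thus $L_k\le3/8$. Also $a_k+h_k\ge a_k^*$ for $k\ge t_1$. By (3.2),
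$$\pi(\mathcal S)\subset\mathcal L(1/8,t_1).\tag{3.6}$$
The map $\pi$ takes proper continuations to proper continuations. So if $\mathcal S$ has an infinite branch, $\mathbf u^{\mathcal S}$ is not optimal.

*Step 3: a successful competitor has bounded $L_k$.* Suppose that an admissible process has $\Delta^k\ge\varepsilon>0$ for all large $k$. Put
$$D_k=a_k-a_k^*,\qquad z_k=b_k+h_k-L_k/2,\qquad\gamma_k=w_k+e_k-\ell_k/2.$$
Since $w_k^*\ge0$,
$$D_k+2D_{k-1}\le w_k+e_k.\tag{3.7}$$
As $\Delta^k=D_k+z_k-L_k/2$, for large $k$ we get
$$3\varepsilon\le\Delta^k+2\Delta^{k-1}\le\gamma_k+z_k+2z_{k-1}-\tfrac32L_{k-1}.$$

By (3.3),
$$\gamma_k\le w_k\big(1-\tfrac12\theta^{-k}w_{k-1}\big)+\tfrac12\theta^k.$$
If $w_{k-1}\ge2\theta^k$, then $\gamma_k\le\theta^k/2$. Otherwise $\gamma_{k-1}\le2\theta^k+\theta^{k-1}/2$. For large $k$, therefore, one of $\gamma_{k-1},\gamma_k$ is at most $\varepsilon$, and
$$\max\{z_{k-2},z_{k-1},z_k\}\ge\tfrac23\varepsilon+\tfrac12L_{k-2}.\tag{3.8}$$
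We distinguish two cases.

(I) *The inequality $\sigma_{k+1}<2\theta^{k+1}$ holds for infinitely many $k$.* For every $i$,
$$b_i-L_i/2\le\sum_{s=0}^i\big(e_s'-\tfrac12\theta^{-s}(e_s')^2\big)\le\frac1{2(1-\theta)}.$$
Hence the left-hand side of (3.8) is bounded above along these $k$.

(II) *The inequality $\sigma_k\ge2\theta^k$ holds for all large $k$.* For such $k$ we have $\ell_k\ge\theta^{-k}((e_k')^2+(e_k'')^2)+2r_k$, and so
$$z_k-z_{k-1}\le e_k'+e_k''+r_k-\ell_k/2\le\theta^k.$$
Hence $z_k$ is bounded above.

In both cases (3.8) shows that the nondecreasing sequence $L_k$ is bounded.

*Step 4: a successful competitor gives a branch.* By Step 3, the numbers $e_k,e_k',e_k''$ are $O(\theta^{k/2})$. In particular, $b_k$ converges.

In case (I), (3.8) gives $\lim b_k\ge2\varepsilon/3$. In case (II), the series $\sum r_k$ converges, so the nonnegative sequence $h_k$ has summable positive increments and converges. Then (3.8) gives $\lim(b_k+h_k)\ge2\varepsilon/3$. In either case $\liminf(b_k+h_k)>0$, and $h_{k-1}+h_k$ is bounded along an infinite set $Z$ of instants.

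Since $\ell_k\to0$, (3.3) now implies $w_k\to0$. Thus $a_k+2a_{k-1}=w_k+e_k$ is bounded. The increments of $(-2)^{-k}a_k$ are therefore $O(2^{-k})$, so
$$a_k=(-2)^k\xi+O(1)\quad\text{for some }\xi\in\mathbb R.$$

For large $k\in Z$, the inequalities $\Delta^{k-1},\Delta^k\ge\varepsilon$ bound $D_{k-1}$ and $D_k$ from below. By (3.7), $D_k$ is then bounded from above as well. Hence $a_k^*-(-2)^k\xi$ is bounded along $Z$. By (3.4), there is a constant $C$ such that
$$|c_\nu-\xi|\le C2^{-m_\nu}\le C\delta_\nu/\nu\quad\text{for infinitely many }\nu.$$

Take two such indices with $4C<\nu<\mu$. Then $|c_\nu-c_\mu|<\delta_\nu/2$. If $I_\nu$ and $I_\mu$ first differed at some $i\le\nu$, we would have
$$|c_\nu-c_\mu|\ge\delta_i-\sum_{j>i}\delta_j\ge\delta_i/2\ge\delta_\nu/2.$$
Therefore $\nu\in I_\mu$. This means that $s_\mu$ belongs to $\mathcal S$ and properly continues $s_\nu$. These indices thus determine an infinite branch of $\mathcal S$, and (3.5) is proved.

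*Step 5: conclusions.* The map $\mathcal S\mapsto\mathbf u^{\mathcal S}$ is continuous. By (3.5), the set of optimal controls is not analytic.

Along $\mathbf u^{\mathcal S}$ the three squares in $P$ and the fifth control coordinate vanish. Differentiation gives
$$\psi_k=-\theta^k(1,1,1,0,0,0)-w_k^*(0,1,1,1,0,0).$$
So every finite-horizon quantity is a locally constant function of $\mathcal S$. A multiplier rule consequently defines an analytic set of trees, and by (3.5) it cannot be equivalent to optimality.

For every countable ordinal $\alpha$ there is a tree $\mathcal S$ without infinite branches such that $\mathcal S^{(\alpha)}\ne\emptyset$. At a successor ordinal, attach copies of the preceding tree to stems of all finite lengths. At a limit ordinal, join the preceding trees under a common root. For such a tree, (3.5), (3.6) and (M) show that $\mathbf u^{\mathcal S}$ is optimal and has order greater than $\alpha$. This completes the proof of Theorem 2.7. □

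Every control $\mathbf u^{\mathcal S}$, optimal or not, satisfies the maximum condition of [2], even in its global form. Indeed,
$$H(k,x_k^*,u,\psi_{k+1},1)=\text{const}-\theta^kP(x_k^*,u)-\theta^{-1}w_{k+1}^*(u^2+u^3+u^4),$$
and both subtracted terms are nonnegative on $U_k$ and vanish at $u_k^*$.

Divergence of the objective series is essential here. A process with a convergent series is optimal exactly when its sum equals the supremum of $\liminf_\omega\sum_{k\le\omega}g_k$ over all admissible processes. For a fixed problem this is a Borel condition.
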